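# A LANCZOS METHOD AND A COMPLEXITY LOWER BOUND FOR EXTREME LORENTZ EIGENVALUE PROBLEMS OVER MULTIPLE CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the extreme Lorentz eigenvalue problem (ELE) over a product of $m$ Lorentz cones. For one cone, Zhang, Shen, Yang, and Júdice proved linear convergence of a Lanczos method in the nondegenerate case, and they left multiple cones as a future topic. We extend the method and its bound on the objective error to every $m$, assuming exact arithmetic and exact solution of the projected problem. Suppose that $\|A\|_2\le1$ and that, at some global minimizer, the Hessian of the Lagrangian in the nonaxial variables has an inverse of norm at most $\kappa$. This Hessian may be indefinite. The method then finds the global minimum to accuracy $\varepsilon$ with $O((\sqrt\kappa\ln(\kappa/\varepsilon))^m)$ matrix-vector products, independently of the dimension. For $\kappa\ge C_m$ and $\varepsilon\le\kappa^{-C_m}$, we prove that no deterministic algorithm improves this worst-case count by more than a factor depending only on $m$. Singular Hessians are covered by a Gaussian starting block whose size exceeds their number of nonpositive eigenvalues. For $m=1$, the original bounds are also sharpened.

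**Key words.** Lorentz eigenvalue problem, copositivity, Lanczos method, Krylov subspace, matrix-vector complexity

**AMS subject classifications.** 90C33, 65F15, 90C26, 65Y20

## 1. Introduction.

Let $A\in\mathbb R^{n\times n}$ be symmetric, and split $\boldsymbol x\in\mathbb R^n$ into $m$ blocks $(\alpha_i,\boldsymbol z_i)\in\mathbb R\times\mathbb R^{n_i-1}$. We study the problem

$$\lambda_1\triangleq\min\left\{q_A(\boldsymbol x)\triangleq\boldsymbol x^{\mathrm T}A\boldsymbol x\right\}\quad\text{s.t.}\quad\|\boldsymbol x\|_2=1,\ \boldsymbol x\in\mathbb K,\tag{1.1}$$

where

$$\mathbb K\triangleq\mathbb K^{n_1}\times\cdots\times\mathbb K^{n_m}=\{\boldsymbol x:\|\boldsymbol z_i\|_2\le\alpha_i,\ 1\le i\le m\}.$$

The value $\lambda_1$ is the smallest $\lambda$ for which $\mathbb K\ni\boldsymbol x\perp A\boldsymbol x-\lambda\boldsymbol x\in\mathbb K$ has a nonzero solution. Following [19], we call (1.1) the *extreme Lorentz eigenvalue problem* (ELE). The matrix $A$ is copositive on $\mathbb K$ exactly when $\lambda_1\ge0$. If every $n_i=1$, this is classical copositivity, which is coNP-complete to test [13]. Our interest is in a fixed number of large cones.

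Algorithms for the complementarity problem, such as those of [1, 8], allow multiple cones, but the eigenvalue they return need not be the smallest. For $m=1$, Zhang, Shen, Yang, and Júdice [19] proposed the method LaLoEig, which projects (1.1) onto a block Krylov subspace containing $\boldsymbol e_1$. To recall their main result, write

$$A=\begin{bmatrix}a_{11}&\boldsymbol g^{\mathrm T}\\ \boldsymbol g&H\end{bmatrix}.$$

Suppose that no eigenvector for the smallest eigenvalue of $A$ lies in $\mathbb K$. A minimizer then has the form $\hat{\boldsymbol x}=(1,\hat{\boldsymbol s})/\sqrt2$, where $\hat{\boldsymbol s}$ solves a trust-region subproblem (TRS) with multiplier $\hat\varrho$. In the nondegenerate case $H+\hat\varrho I\succ0$, and under rank conditions on the Lanczos blocks, [19, Theorem 4.2] states that

$$q_A(\hat{\boldsymbol x}_k)-\lambda_1\le2\|H+\hat\varrho I\|_2\,\zeta_k^2,\qquad\|\hat{\boldsymbol x}_k-\hat{\boldsymbol x}\|_2\le2\sqrt\varkappa\,\zeta_k.\tag{1.2}$$

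Here $\varkappa$ is the condition number of $H+\hat\varrho I$. The quantity $\zeta_k\le1/\mathscr T_{k-1}(\frac{\varkappa+1}{\varkappa-1})$ is an a priori bound on the distance from $\hat{\boldsymbol s}$ to $\mathcal K_{k-1}(H,\boldsymbol g)$. Thus about $\sqrt\varkappa\ln(1/\varepsilon)$ steps give accuracy $\varepsilon$.

The proof of (1.2) rests on the analysis in [18] of the Lanczos method for TRS [9]. Further error estimates appear in [10, 11]. Carmon and Duchi [6] proved linear and sublinear rates together with matching lower bounds for deterministic methods. These works treat a single norm constraint, for which the Hessian of the Lagrangian is positive semidefinite at a minimizer. With two quadratic constraints it can be indefinite [17], and the standard semidefinite relaxation can be inexact even over a product of two balls (see, e.g., [5]). A Lanczos method for multiple cones is posed as a future topic in [19, section 6], and we know of no published counterpart of (1.2) for $m\ge2$.

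We give such a method, which reduces to LaLoEig(k) of [19] when $m=1$. Theorem 4.1 shows that it converges to the global minimum at a Chebyshev rate, without requiring a definite Hessian. Its $k$th subspace has dimension $O(k^m)$, and Theorem 5.1 shows that this growth cannot be avoided. Together they determine the worst-case number of products that a deterministic algorithm needs on normalized nondegenerate problems with condition parameter $\kappa$ (Definition 2.1) and unrestricted dimension. That number is

$$\Theta\left(\big(\sqrt\kappa\,\ln(1/\varepsilon)\big)^m\right)\qquad\text{for }\kappa\ge C_m,\ \varepsilon\le\kappa^{-C_m},\tag{1.3}$$

with constants depending only on $m$. For one cone, Theorem 4.2 halves both bounds in (1.2). It also shows how a random starting block improves the rate and handles the degenerate case.

The paper proceeds as follows. Section 2 describes the structure of a minimizer, and section 3 presents the method. Convergence is analyzed in section 4, and the lower bound is proved in section 5. Section 6 contains concluding remarks.

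**Notation.** Vectors are bold, and $\|\cdot\|$ is the $\ell_2$-norm. The largest eigenvalue of $A$ is $\theta_n$. The columns of $E\in\mathbb R^{n\times m}$ are the coordinate vectors of $\alpha_1,\dots,\alpha_m$. The matrix $P_i$ is the orthogonal projector onto the coordinates of $\boldsymbol z_i$, so that $I=EE^{\mathrm T}+\sum_iP_i$. We write $\mathcal K_k(A,G)=\mathrm{span}(G,AG,\dots,A^{k-1}G)$, and $\mathscr T_k$ is the $k$th Chebyshev polynomial of the first kind. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $m$. Arithmetic is exact throughout.

## 2. Breaking down ELE over multiple cones.

### 2.1. Preliminary results.

Fix a global minimizer $\hat{\boldsymbol x}$ of (1.1), and put

$$\mathcal I=\{i:P_i\hat{\boldsymbol x}\ne\boldsymbol 0\},\qquad\mathcal Y=\sum_{i\in\mathcal I}\mathrm{span}(P_i),\qquad\hat n=\dim\mathcal Y.$$

If $\mathcal I=\emptyset$, then $\hat{\boldsymbol x}\in\mathrm{span}(E)$ and our method is exact at its first step. We therefore assume $\mathcal I\ne\emptyset$. The first lemma gives the usual optimality conditions in the form we need.

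**LEMMA 2.1.** *There are $\varrho_i\ge-\lambda_1$ such that $P_iA\hat{\boldsymbol x}=-\varrho_iP_i\hat{\boldsymbol x}$ for $i\in\mathcal I$. Let $\widehat H$ be the compression of $A+\sum_{i\in\mathcal I}\varrho_iP_i$ to $\mathcal Y$.*

(i) *If $\boldsymbol d\in\mathcal Y$ and $\|P_i(\hat{\boldsymbol x}+\boldsymbol d)\|=\|P_i\hat{\boldsymbol x}\|$ for all $i$, then $q_A(\hat{\boldsymbol x}+\boldsymbol d)-\lambda_1=\boldsymbol d^{\mathrm T}\widehat H\boldsymbol d\ge0$.*

(ii) *$\widehat H$ has at most $m$ negative eigenvalues, and it has none if $m=1$.*

*Proof.* The form $\boldsymbol x^{\mathrm T}(A-\lambda_1I)\boldsymbol x$ attains its minimum over the convex set $\mathbb K$ at $\hat{\boldsymbol x}$. Hence $\boldsymbol r=(A-\lambda_1I)\hat{\boldsymbol x}$ satisfies $\boldsymbol r^{\mathrm T}(\boldsymbol x-\hat{\boldsymbol x})\ge0$ on $\mathbb K$. Varying only $\boldsymbol z_i$, over the ball of radius $\|P_i\hat{\boldsymbol x}\|$, gives $P_i\boldsymbol r=-\mu_iP_i\hat{\boldsymbol x}$ with $\mu_i\ge0$. Set $\varrho_i=\mu_i-\lambda_1$.

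In (i), the point $\hat{\boldsymbol x}+\boldsymbol d$ is feasible and $2\boldsymbol d^{\mathrm T}P_i\hat{\boldsymbol x}=-\|P_i\boldsymbol d\|^2$. Thus $2\boldsymbol d^{\mathrm T}A\hat{\boldsymbol x}=\sum_{i\in\mathcal I}\varrho_i\|P_i\boldsymbol d\|^2$, which gives the identity.

For (ii), take $\boldsymbol v\in\mathcal Y$ with $\boldsymbol v^{\mathrm T}P_i\hat{\boldsymbol x}=0$ for all $i$. Rescaling the nonaxial blocks of $\hat{\boldsymbol x}+t\boldsymbol v$ to their original lengths gives an admissible $\boldsymbol d=t\boldsymbol v+o(t)$ in (i). So $\widehat H$ is positive semidefinite on a subspace of codimension at most $m$. If $m=1$, every $\boldsymbol v\in\mathcal Y$ with $\boldsymbol v^{\mathrm T}\hat{\boldsymbol x}\ne0$ has a nonzero admissible multiple, and $\widehat H\succeq0$ follows by continuity. ∎

For $m=1$ we have $\widehat H=H+\hat\varrho I$ with $\hat\varrho=\varrho_1$. The following notion therefore extends the nondegenerate case of TRS.

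**DEFINITION 2.1.** *The minimizer $\hat{\boldsymbol x}$ is nondegenerate if $\widehat H$ is nonsingular. For $\kappa\ge1$, the class $\mathcal C(\kappa)$ consists of the symmetric matrices $A$ with $\|A\|\le1$ that have a nondegenerate global minimizer with $\|\widehat H^{-1}\|\le\kappa$.*

### 2.2. The scaled Hessian.

The multiplier of a short block can be very large, and a block scaling removes this effect. Fix $\sigma>\theta_n$ and set

$$B=\sigma I-A\succ0,\qquad\beta=\sigma-\lambda_1,\qquad W=\sum_{i\in\mathcal I}\frac{P_i}{\sigma+\varrho_i}.$$

Then $\beta$ is the maximum of $q_B$ over the feasible set of (1.1), and $\sigma+\varrho_i\ge\beta>0$. On $\mathcal Y$, define

$$M=W^{1/2}\widehat HW^{1/2}=I-W^{1/2}BW^{1/2},\qquad\boldsymbol y=\sum_{i\in\mathcal I}\sqrt{\sigma+\varrho_i}\,P_i\hat{\boldsymbol x}.$$

The matrix $M$ has the same inertia as $\widehat H$. We denote its eigenvalues by $\tau_1\le\cdots\le\tau_{\hat n}<1$.

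**LEMMA 2.2.** *Let $\boldsymbol a=EE^{\mathrm T}\hat{\boldsymbol x}$. Then $M\boldsymbol y=W^{1/2}B\boldsymbol a$ and $\|\boldsymbol y\|^2\le\beta$. If $\widehat H$ is nonsingular, then $|\tau_j|^{-1}\le1+\|B\|\|\widehat H^{-1}\|$ for all $j$.*

*Proof.* Lemma 2.1 gives $\boldsymbol y=W^{1/2}B\hat{\boldsymbol x}$. Substituting $\hat{\boldsymbol x}=\boldsymbol a+W^{1/2}\boldsymbol y$ proves the first claim.

The point $\check{\boldsymbol x}=2\boldsymbol a-\hat{\boldsymbol x}$ is feasible, and

$$\|\boldsymbol y\|^2=(\hat{\boldsymbol x}-\boldsymbol a)^{\mathrm T}B\hat{\boldsymbol x}=\tfrac12(\hat{\boldsymbol x}-\check{\boldsymbol x})^{\mathrm T}B\hat{\boldsymbol x}\le\beta$$

by the Cauchy–Schwarz inequality in the $B$-inner product.

Finally, let $\widehat B$ be the compression of $B$ to $\mathcal Y$. On $\mathcal Y$, the matrix $M^{-1}$ is similar to $\widehat H^{-1}W^{-1}=I+\widehat H^{-1}\widehat B$, which proves the last claim. ∎

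## 3. Lanczos method for multiple Lorentz cones.

### 3.1. The multi-index Krylov subspace.

By Lemma 2.2, the minimizer solves a linear system whose matrix depends on unknown multipliers. We therefore use one subspace that contains the Krylov subspaces for all values of the multipliers. Such subspaces are known in multiparameter moment matching [7] and, as compound Krylov subspaces, for parametric linear systems [2].

Choose a block size $b\ge1$ and a matrix $\Omega\in\mathbb R^{n\times(b-1)}$. Put $G=[E,P_1\Omega,\dots,P_m\Omega]$, so that $G=E$ when $b=1$. For a multi-index $\boldsymbol j\in\mathbb Z_{\ge0}^m$ with $|\boldsymbol j|=\sum_ij_i$, define

$$X_{\boldsymbol 0}=G,\qquad X_{\boldsymbol j}=\sum_{i:\,j_i>0}P_iBX_{\boldsymbol j-\boldsymbol e_i}\quad(\boldsymbol j\ne\boldsymbol 0),\tag{3.1}$$

$$\mathcal V_k=\mathrm{span}(E)+\sum_{|\boldsymbol j|\le k-1}\ \sum_{i=1}^m\mathrm{span}(P_iX_{\boldsymbol j}).\tag{3.2}$$

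**LEMMA 3.1.**

(i) *$\mathcal V_k$ is invariant under every $P_i$, and $\dim\mathcal V_k\le m^2b\binom{k+m-1}{m}\le m^2bk^m$.*

(ii) *$\mathcal K_k(DB,G)\subseteq\mathcal V_k$ for every $D=\sum_id_iP_i$.*

(iii) *If $m=1$, then $\mathcal V_k=\mathcal K_k(A,G)$.*

*Proof.* Invariance is immediate from (3.2). There are $\binom{k+m-1}{m}$ multi-indices. The index $\boldsymbol 0$ and $E$ together contribute $\mathrm{span}(G)$, of dimension at most $mb$. Every other index contributes at most $m^2b$ vectors. This proves (i).

Induction on $r$ gives

$$(DB)^rG=\sum_{|\boldsymbol j|=r}d_1^{j_1}\cdots d_m^{j_m}X_{\boldsymbol j}.$$

The columns of $X_{\boldsymbol j}$ lie in $\mathcal V_k$ when $|\boldsymbol j|\le k-1$, and (ii) follows.

If $m=1$, then $\mathcal V_k=\mathcal K_k(P_1B,G)$. The range of $B-P_1B$ lies in $\mathrm{span}(G)$, so this subspace equals $\mathcal K_k(B,G)=\mathcal K_k(A,G)$. ∎

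### 3.2. Algorithmic framework.

Let $Q_k=[E,Q_k^{(1)},\dots,Q_k^{(m)}]$, where $Q_k^{(i)}$ is an orthonormal basis of $P_i\mathcal V_k$. In these coordinates, $\mathcal V_k\cap\mathbb K$ is again a product of $m$ Lorentz cones. The Rayleigh–Ritz step is thus a smaller ELE.

---

**Algorithm 3.1** Multi-index Lanczos method for ELE (1.1)

**Input:** a symmetric $A$, a shift $\sigma>\theta_n$, and the starting block $G$.
**Output:** a feasible $\hat{\boldsymbol x}^{(k)}$ and its value $\lambda_1^{(k)}$.

For $k=1,2,\dots$:

1. Form $X_{\boldsymbol j}$ for $|\boldsymbol j|=k-1$ by (3.1).
2. Extend each $Q_k^{(i)}$ by orthogonalizing the new columns of the matrices $P_iX_{\boldsymbol j}$. Discard dependent columns.
3. Update $AQ_k$ and $Q_k^{\mathrm T}AQ_k$.
4. Compute a global minimizer $\hat{\boldsymbol x}^{(k)}$ of $q_A$ over the unit vectors in $\mathcal V_k\cap\mathbb K$, and set $\lambda_1^{(k)}=q_A(\hat{\boldsymbol x}^{(k)})$.

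---

*Remark* 3.1.

1. The matrix $AQ_k$ supplies all products needed for the next use of (3.1). Hence $k$ steps cost $\dim\mathcal V_k$ products with $A$.
2. Step 4 uses no further products and is needed only for the final $k$. It maximizes a positive definite form over the unit ball under $2m$ more constraints of degree at most two. For fixed $m$, an $\epsilon$-feasible and $\epsilon$-optimal point of such a problem can be computed in time polynomial in its bit size and in $\ln(1/\epsilon)$ [4]. Our analysis takes this step as exact and does not count its cost.
3. For $m=1$, Lemma 3.1(iii) shows that the method is LaLoEig(k) of [19] and does not depend on $\sigma$.

## 4. Convergence analysis.

We first reduce the global error to polynomial approximation on the spectrum of $M$.

**LEMMA 4.1.** *Let $p$ be a polynomial of degree at most $k-1$ with $p(0)=1$, and let $\boldsymbol h\in\mathrm{span}(G)\cap\mathcal Y$. Then*

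$$0\le\lambda_1^{(k)}-\lambda_1\le2\,\mathrm{dist}(\boldsymbol y,\mathcal V_k)^2,\qquad\mathrm{dist}(\boldsymbol y,\mathcal V_k)\le\|p(M)(\boldsymbol y-\boldsymbol h)\|.\tag{4.1}$$

*Proof.* The orthogonal projector $\Pi$ onto $\mathcal V_k$ fixes $E$ and commutes with every $P_i$. Therefore $\Pi\hat{\boldsymbol x}\in\mathbb K$ and $0<\|\Pi\hat{\boldsymbol x}\|\le1$. Put $\boldsymbol d=(I-\Pi)\hat{\boldsymbol x}\in\mathcal Y$. Since $B\succ0$,

$$\sigma-\lambda_1^{(k)}\ge q_B(\Pi\hat{\boldsymbol x})\ge\beta-2\boldsymbol d^{\mathrm T}B\hat{\boldsymbol x}.$$

By Lemma 2.1,

$$\boldsymbol d^{\mathrm T}B\hat{\boldsymbol x}=\sum_{i\in\mathcal I}(\sigma+\varrho_i)\|(I-\Pi)P_i\hat{\boldsymbol x}\|^2=\|(I-\Pi)\boldsymbol y\|^2.$$

This proves the first part of (4.1).

For the second part, let $S=I-M$. By Lemma 2.2,

$$W^{1/2}S^r\boldsymbol h=(WB)^rW^{1/2}\boldsymbol h,\qquad W^{1/2}S^rM\boldsymbol y=(WB)^{r+1}\boldsymbol a.$$

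Both $W^{1/2}\boldsymbol h$ and $\boldsymbol a$ belong to $\mathrm{span}(G)$, and $\mathcal V_k$ is invariant under block scalings. So Lemma 3.1 gives $S^r\boldsymbol h\in\mathcal V_k$ for $r\le k-1$ and $S^rM\boldsymbol y\in\mathcal V_k$ for $r\le k-2$. Since $1-p(t)$ is divisible by $t$, both $\boldsymbol y-p(M)\boldsymbol y$ and $p(M)\boldsymbol h$ lie in $\mathcal V_k$. Their sum differs from $\boldsymbol y$ by $p(M)(\boldsymbol y-\boldsymbol h)$. ∎

For $0\le\ell<\hat n$ with $\tau_{\ell+1}>0$, put

$$\varkappa_\ell=\frac{\tau_{\hat n}}{\tau_{\ell+1}},\qquad\eta_\ell=\frac{\varkappa_\ell+1}{\varkappa_\ell-1}.$$

For $r\ge1$, let $p_{r,\ell}$ be $\mathscr T_r$ transplanted to $[\tau_{\ell+1},\tau_{\hat n}]$ and normalized by $p_{r,\ell}(0)=1$. On that interval,

$$|p_{r,\ell}|\le1/\mathscr T_r(\eta_\ell)\le2e^{-2r/\sqrt{\varkappa_\ell}}.\tag{4.2}$$

If $\varkappa_\ell=1$, we take $p_{r,\ell}(t)=1-t/\tau_{\hat n}$ and read $1/\mathscr T_r(\eta_\ell)$ as zero.

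The first $\ell$ eigenvalues can be removed by either of two classical devices. One places roots of the polynomial at them [3]. The other cancels their components with the starting block [12, 15].

**THEOREM 4.1.** *Let $\hat{\boldsymbol x}$ be any global minimizer of* (1.1).

(i) *Suppose that $\hat{\boldsymbol x}$ is nondegenerate, and let $\ell\le m$ be the number of negative eigenvalues of $\widehat H$. For every $b\ge1$, every $\Omega$, and every $k\ge\ell+2$,*

$$0\le\lambda_1^{(k)}-\lambda_1\le\frac{2\beta}{\mathscr T_{k-\ell-1}(\eta_\ell)^2}\prod_{j=1}^{\ell}\left(1+\frac{\tau_{\hat n}}{|\tau_j|}\right)^2.\tag{4.3}$$

*If $\ell=\hat n$, the right-hand side is replaced by zero.*

(ii) *Suppose that $\Omega$ has independent standard Gaussian entries, that $1\le\ell<\min\{b,\hat n\}$, and that $\tau_{\ell+1}>0$. Let $0<\delta<1$. With probability at least $1-\delta$, for all $k\ge2$,*

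$$0\le\lambda_1^{(k)}-\lambda_1\le\frac{2\beta n}{\delta^2\,\mathscr T_{k-1}(\eta_\ell)^2}.\tag{4.4}$$

*Here $\widehat H$ may be singular or indefinite.*

*Proof.* For (i), apply Lemma 4.1 with $\boldsymbol h=\boldsymbol 0$ and

$$p(t)=p_{k-\ell-1,\ell}(t)\prod_{j=1}^{\ell}(1-t/\tau_j).$$

Then use (4.2) and $\|\boldsymbol y\|^2\le\beta$. If $\ell=\hat n$, the product alone annihilates $M$.

For (ii), let $[U_1,U_2]$ be an orthonormal eigenbasis of $M$ in $\mathcal Y$, where $U_1$ corresponds to $\tau_1,\dots,\tau_\ell$. Let $\Omega'$ consist of the first $\ell$ columns of $\Omega$. The matrices $\Omega_1=U_1^{\mathrm T}\Omega'$ and $\Omega_2=U_2^{\mathrm T}\Omega'$ are independent and standard Gaussian. Set

$$\boldsymbol c=U_1^{\mathrm T}\boldsymbol y,\qquad\boldsymbol h=\sum_{i\in\mathcal I}P_i\Omega'\Omega_1^{-1}\boldsymbol c.$$

Then $U_1^{\mathrm T}(\boldsymbol y-\boldsymbol h)=\boldsymbol 0$ and $U_2^{\mathrm T}\boldsymbol h=\Omega_2\Omega_1^{-1}\boldsymbol c$.

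The number $\|\Omega_1^{-1}\boldsymbol e_1\|^{-1}$ is the distance from the first row of $\Omega_1$ to the span of the other rows. By rotational invariance, $\|U_2^{\mathrm T}\boldsymbol h\|$ is therefore distributed as $\|\boldsymbol c\|\chi_{\hat n-\ell}/\chi_1$, with independent chi variables. Since $\Pr(\chi_1<t)\le t$ and $\mathbb E\chi_r\le\sqrt r$,

$$\Pr\left(\chi_{\hat n-\ell}/\chi_1>\sqrt{\hat n-\ell}/\delta\right)\le\delta.$$

So with probability at least $1-\delta$,

$$\|\boldsymbol y-\boldsymbol h\|\le\|U_2^{\mathrm T}\boldsymbol y\|+\frac{\sqrt{\hat n-\ell}}{\delta}\|\boldsymbol c\|\le\frac{\sqrt n}{\delta}\|\boldsymbol y\|.\tag{4.5}$$

Lemma 4.1 with $p=p_{k-1,\ell}$ now gives (4.4). ∎

**COROLLARY 4.1.** *Let $A\in\mathcal C(\kappa)$, and run Algorithm* 3.1 *with $b=1$ and $\sigma=2$. For $k\ge m+2$,*

$$\lambda_1^{(k)}-\lambda_1\le24(5\kappa)^{2m}e^{-2(k-m-1)/\sqrt\kappa}.$$

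*Consequently, for $0<\varepsilon\le1/2$, a feasible point with objective error at most $\varepsilon$ is found deterministically with $O((\sqrt\kappa\ln(\kappa/\varepsilon))^m)$ products.*

*Proof.* We have $\beta\le\|B\|\le3$. Lemma 2.2 gives $|\tau_j|\ge1/(4\kappa)$, and hence $\varkappa_\ell\le4\kappa$. Insert these bounds and (4.2) into (4.3). The product count follows from Lemma 3.1(i). ∎

We now return to one cone. If $\omega_1\le\cdots\le\omega_{n-1}$ are the eigenvalues of $H$, then

$$\varkappa_\ell=\frac{\omega_{n-1}+\hat\varrho}{\omega_{\ell+1}+\hat\varrho}.$$

In particular, $\varkappa_0$ is the number $\varkappa$ in (1.2).

**THEOREM 4.2.** *Let $m=1$, let $\hat{\boldsymbol x}$ lie on the boundary of $\mathbb K$, and suppose that $k\ge2$ and $\dim\mathcal V_k\ge2$. Let $\hat{\boldsymbol x}_k$ minimize $q_A$ over the unit vectors of $\mathcal V_k$ on that boundary.*

(i) *In the nondegenerate case,*

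$$q_A(\hat{\boldsymbol x}_k)-\lambda_1\le\|H+\hat\varrho I\|\,\zeta_k^2,\qquad\|\hat{\boldsymbol x}_k-\hat{\boldsymbol x}\|\le\sqrt\varkappa\,\zeta_k.$$

(ii) *Let $b\ge2$, let $\Omega$ be standard Gaussian, and let $1\le\ell<n-1$ satisfy $\omega_{\ell+1}+\hat\varrho>0$. Suppose that $\ell<b$ or that $\ell=\dim\ker\widehat H$. For $0<\delta<1$, with probability at least $1-\delta$, for all $k\ge2$,*

$$q_A(\hat{\boldsymbol x}_k)-\lambda_1\le\frac{n\|H+\hat\varrho I\|}{\delta^2\,\mathscr T_{k-1}(\eta_\ell)^2}.$$

*Proof.* Identify $\mathcal Y$ with $\mathbb R^{n-1}$, and put

$$\vartheta=\mathrm{dist}(\hat{\boldsymbol s},P_1\mathcal V_k)=\mathrm{dist}(\boldsymbol y,\mathcal V_k)/\|\boldsymbol y\|.$$

A unit vector $\tilde{\boldsymbol s}\in P_1\mathcal V_k$ nearest to $\hat{\boldsymbol s}$ satisfies $\|\tilde{\boldsymbol s}-\hat{\boldsymbol s}\|^2=2(1-\sqrt{1-\vartheta^2})\le2\vartheta^2$. Applying Lemma 2.1(i) to $\hat{\boldsymbol x}_k$ and to $(1,\tilde{\boldsymbol s})/\sqrt2$ gives

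$$(\hat{\boldsymbol x}_k-\hat{\boldsymbol x})^{\mathrm T}\widehat H(\hat{\boldsymbol x}_k-\hat{\boldsymbol x})=q_A(\hat{\boldsymbol x}_k)-\lambda_1\le\|\widehat H\|\vartheta^2.\tag{4.6}$$

By [19, Theorem 3.1], $\mathcal K_{k-1}(H,\boldsymbol g)\subseteq P_1\mathcal V_k$. Hence $\vartheta\le\zeta_k$, and (i) follows.

If $\ell<b$, then (ii) follows from (4.1), (4.2), (4.5), and (4.6).

Suppose instead that $\ell=\dim\ker\widehat H$. Use $U_1$, $U_2$, and $\boldsymbol c$ as in the proof of Theorem 4.1, and let $\boldsymbol w$ be the first column of $P_1\Omega$. Rotating the component of $\hat{\boldsymbol x}$ in $\ker\widehat H$ gives another minimizer with the same multiplier. We may thus choose $\hat{\boldsymbol x}$ so that $\boldsymbol c$ is a nonnegative multiple of $U_1^{\mathrm T}\boldsymbol w$.

Take $\boldsymbol h=\|\boldsymbol c\|\boldsymbol w/\|U_1^{\mathrm T}\boldsymbol w\|$. Then $U_1^{\mathrm T}(\boldsymbol y-\boldsymbol h)=\boldsymbol 0$, and $\|U_2^{\mathrm T}\boldsymbol h\|$ is distributed as $\|\boldsymbol c\|\chi_{\hat n-\ell}/\chi_\ell$. Since $\chi_\ell$ stochastically dominates $\chi_1$, (4.5) holds again with probability at least $1-\delta$. The bound follows as before. ∎

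*Remark* 4.1. The bounds (1.2) do not depend on $b$. Part (ii) shows that a Gaussian block replaces $\omega_1$ by $\omega_b$ in the convergence factor. In the degenerate case, $b=2$ gives a linear rate governed by the gap above $\omega_1$, whatever its multiplicity. That behavior was anticipated in [6, section 2.5].

## 5. A lower bound on the number of products.

We consider deterministic algorithms that know the block sizes, $\kappa$, and $\varepsilon$. They access $A$ only through products with adaptively chosen vectors, and all other computation is free.

**THEOREM 5.1.** *For every $m\ge1$ there are $c_m,C_m>0$ with the following property. Let $\kappa\ge C_m$ and $0<\varepsilon\le\kappa^{-C_m}$. For suitable block sizes, any deterministic algorithm that returns $\lambda_1$ to within $\varepsilon$ for every $A\in\mathcal C(\kappa)$ uses more than*

$$c_m\big(\sqrt\kappa\,\ln(1/\varepsilon)\big)^m$$

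*products on some $A\in\mathcal C(\kappa)$.*

An $\varepsilon$-optimal feasible point gives such an estimate after one more product. So Corollary 4.1 and Theorem 5.1 prove (1.3) for both tasks.

The proof uses a matrix with an $(m-1)$-parameter family of minimizers. We show that too few products leave one of these minimizers insufficiently explored. The matrix can then be lowered near that minimizer without changing any answer.

### 5.1. A matrix with a family of minimizers.

Fix $0<\nu\le1/2$ and an integer $k\ge1$. Put

$$T=k^m,\qquad d=4k^m,\qquad h=\frac1{mk},\qquad\nu_0=\frac\nu m.$$

Let $t_1,\dots,t_d$ be the zeros of $\mathscr T_d$, and let $\mathbb S=\{\boldsymbol\alpha\in\mathbb R_+^m:\sum_i\alpha_i=1\}$. For $\boldsymbol\alpha\in\mathbb S$, define

$$K_r(\boldsymbol\alpha)=\mathrm{diag}(0,\alpha_r-h,\dots,\alpha_r-kh)\quad(r<m),\qquad K_m=\mathrm{diag}(t_1,\dots,t_d).$$

These matrices have norm at most one. Let $\boldsymbol f_r$ be the unit vector of matching size with equal positive entries, and write $\mathrm i=\sqrt{-1}$. Each Cayley transform

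$$\boldsymbol\psi_r(\boldsymbol\alpha)=(\nu I-\mathrm iK_r)^{-1}(\nu I+\mathrm iK_r)\boldsymbol f_r$$

is a unit vector.

Starting from the scalar $\boldsymbol u_0=m^{-1/2}$ in $\mathcal U_0=\mathbb C$, set $\boldsymbol u_r(\boldsymbol\alpha)=\boldsymbol u_{r-1}(\boldsymbol\alpha)\otimes\boldsymbol\psi_r(\boldsymbol\alpha)$. Denote the tensor product space containing this vector by $\mathcal U_r$. Then

$$\boldsymbol u(\boldsymbol\alpha)=(\boldsymbol u_1,\dots,\boldsymbol u_m,\boldsymbol 0)\in\mathcal U\triangleq\mathcal U_1\oplus\cdots\oplus\mathcal U_m\oplus\mathbb C^T$$

is a unit vector. It solves the linear equations

$$\big(I\otimes(\nu I-\mathrm iK_r)\big)\boldsymbol u_r-\boldsymbol u_{r-1}\otimes(\nu I+\mathrm iK_r)\boldsymbol f_r=\boldsymbol 0\quad(1\le r\le m),\qquad\boldsymbol u_{m+1}=\boldsymbol 0.\tag{5.1}$$

Move the term containing the constant $\boldsymbol u_0$ to the right, and write (5.1) as $F(\boldsymbol\alpha)\boldsymbol u=\boldsymbol c(\boldsymbol\alpha)$. The data are affine on $\mathbb S$. Hence $F(\boldsymbol\alpha)=\sum_i\alpha_iF_i$ and $\boldsymbol c(\boldsymbol\alpha)=\sum_i\alpha_i\boldsymbol c_i$, where $F_i$ and $\boldsymbol c_i$ are the values at the vertices.

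We can factor $F(\boldsymbol\alpha)=D(I-Z)$. Here $D$ is diagonal, with entries of modulus between $\nu$ and $\sqrt2$. The operator $Z$ maps $\boldsymbol v\in\mathcal U_{r-1}$ to $\boldsymbol v\otimes\boldsymbol\psi_r$ for $2\le r\le m$ and vanishes on the last two summands. Since $\|Z\|\le1$ and $Z^m=0$,

$$\|F_i\|\le4,\qquad\|\boldsymbol c_i\|\le2,\qquad\|F(\boldsymbol\alpha)^{-1}\|\le1/\nu_0\quad(\boldsymbol\alpha\in\mathbb S).\tag{5.2}$$

Regard $\mathcal U$ as a real Euclidean space with $\langle\boldsymbol v,\boldsymbol w\rangle=\mathrm{Re}\,\boldsymbol v^*\boldsymbol w$, and let each $\boldsymbol z_i$ range over a copy of $\mathcal U$. Define the real symmetric matrix $A$ by

$$q_A(\boldsymbol x)=\sum_{i\ne j}\big(\alpha_i\alpha_j-\langle\boldsymbol z_i,\boldsymbol z_j\rangle\big)+\|R\boldsymbol x\|^2,\qquad R\boldsymbol x=\sum_i(F_i\boldsymbol z_i-\alpha_i\boldsymbol c_i).\tag{5.3}$$

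By (5.2), $\|A\|\le(m-1)+20m$. Both terms of $q_A$ are nonnegative on $\mathbb K$. Both vanish at the point $\boldsymbol x(\boldsymbol\alpha)\in\mathbb K$ with blocks $(\alpha_i,\alpha_i\boldsymbol u(\boldsymbol\alpha))$, for every $\boldsymbol\alpha\in\mathbb S$. Thus $\lambda_1(A)=0$.

**LEMMA 5.1.** *Let $\gamma=(\nu_0^3/2000)^2$, and let $A'$ be symmetric with $A-\gamma I\preceq A'\preceq A$. Then $A'/(21m)\in\mathcal C(756m^3/\nu^2)$.*

*Proof.* Clearly $\|A'\|\le21m$. Let $\boldsymbol x$ be a minimizer of (1.1) for $A'$, with multipliers $\varrho_i$. It suffices to show that its Hessian satisfies $\widehat H\succeq(\nu_0^2/36)I$.

Since $\lambda_1(A')\le0$, we have $\varrho_i\ge0$ and $q_A(\boldsymbol x)\le\gamma$. Put $s=\sum_i\|\boldsymbol z_i\|$ and $\bar{\boldsymbol z}=\sum_i\boldsymbol z_i$. The first term of (5.3) is at least $s^2-\|\bar{\boldsymbol z}\|^2$. Therefore

$$\|\bar{\boldsymbol z}\|\ge s-\sqrt\gamma,\qquad\|R\boldsymbol x\|\le\sqrt\gamma.$$

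On $\mathbb S$ we have $\|\boldsymbol c\|=\|F\boldsymbol u\|\ge\nu_0$, and feasibility gives $\sum_i\alpha_i\ge1/\sqrt2$. It follows that $4s\ge\nu_0/\sqrt2-\sqrt\gamma$, and so $s\ge\nu_0/8$.

The $\boldsymbol z_i$-block of $A\boldsymbol x$ is

$$\boldsymbol z_i-\bar{\boldsymbol z}+F_i^*R\boldsymbol x.\tag{5.4}$$

For $i\in\mathcal I$, Lemma 2.1 applied to $A'$ therefore yields

$$(1+\varrho_i)\|\boldsymbol z_i\|\ge\|\bar{\boldsymbol z}\|-4\sqrt\gamma-\gamma\ge s-6\sqrt\gamma.$$

With $w_i=\|\boldsymbol z_i\|/s$, this gives $1+\varrho_i\ge(1-0.024\nu_0^2)/w_i$. Note that $\boldsymbol w=(w_i)\in\mathbb S$.

For $\boldsymbol v=(\boldsymbol v_i)_{i\in\mathcal I}\in\mathcal Y$, define

$$\bar{\boldsymbol v}=\sum\boldsymbol v_i,\qquad\|\boldsymbol v\|_w^2=\sum\frac{\|\boldsymbol v_i\|^2}{w_i},\qquad a_1^2=\sum\frac{\|\boldsymbol v_i-w_i\bar{\boldsymbol v}\|^2}{w_i},\qquad a_2=\Big\|\sum F_i\boldsymbol v_i\Big\|.$$

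Then $\|\boldsymbol v\|^2\le\|\boldsymbol v\|_w^2=\|\bar{\boldsymbol v}\|^2+a_1^2$. By (5.2) and the Cauchy–Schwarz inequality,

$$\nu_0\|\bar{\boldsymbol v}\|\le\|F(\boldsymbol w)\bar{\boldsymbol v}\|\le a_2+4a_1\le\sqrt{17(a_1^2+a_2^2)}.$$

Hence $\nu_0^2\|\boldsymbol v\|_w^2\le18(a_1^2+a_2^2)$, and

$$\begin{aligned}\boldsymbol v^{\mathrm T}\widehat H\boldsymbol v&\ge\sum(1+\varrho_i)\|\boldsymbol v_i\|^2-\|\bar{\boldsymbol v}\|^2+a_2^2-\gamma\|\boldsymbol v\|^2\\&\ge a_1^2+a_2^2-(0.024\nu_0^2+\gamma)\|\boldsymbol v\|_w^2\ \ge\ \frac{\nu_0^2}{36}\|\boldsymbol v\|^2.\qquad∎\end{aligned}$$

### 5.2. A determinant estimate.

On $\mathcal U_m$, let $J=I\otimes K_m$ and $\mathcal M_0=\mathcal U_{m-1}\otimes\boldsymbol f_m$. A *chain* is a sequence of complex subspaces of the form

$$\mathcal M_r=\mathcal M_{r-1}+\mathrm{span}(J\boldsymbol v_r),\qquad\boldsymbol v_r\in\mathcal M_{r-1}.$$

We describe chains by matrix polynomials, as is customary for block Krylov methods [16]. Taking a determinant then reduces the approximation problem to a scalar one.

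**LEMMA 5.2.** *For every chain of length $2T$, there is $\boldsymbol\alpha\in\mathbb S$ with*

$$\mathrm{dist}(\boldsymbol u_m(\boldsymbol\alpha),\mathcal M_{2T})\ge\xi\triangleq\nu^m(8k^m)^{-3/2}e^{-7m^2\nu k}.$$

*Proof.* Consider the $N=k^{m-1}$ points of $\mathbb S$ with $\alpha_r\in\{h,2h,\dots,kh\}$ for all $r<m$. Let $V$ have the corresponding vectors $\boldsymbol u_{m-1}(\boldsymbol\alpha)$ as its columns.

We first bound the smallest singular value of $V$. We have $V=m^{-1/2}V_1^{\otimes(m-1)}$, where $V_1\in\mathbb C^{(k+1)\times k}$ has entries

$$V_1(0,j)=\frac1{\sqrt{k+1}},\qquad V_1(l,j)=\frac1{\sqrt{k+1}}\cdot\frac{\nu+\mathrm i(j-l)h}{\nu-\mathrm i(j-l)h}\qquad(1\le l,j\le k).$$

Thus $[\boldsymbol 1,I_k]V_1=2\nu\Gamma/\sqrt{k+1}$, where $\Gamma(l,j)=1/(\nu-\mathrm i(j-l)h)$. For $\boldsymbol v\in\mathbb C^k$,

$$\boldsymbol v^*\Gamma\boldsymbol v=\int_0^\infty e^{-\nu t}\Big|\sum_jv_je^{\mathrm ijht}\Big|^2dt\ge\frac{2\pi}{h}e^{-2\pi\nu/h}\|\boldsymbol v\|^2.$$

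Since $\|[\boldsymbol 1,I_k]\|=\sqrt{k+1}$, the smallest singular value of $V_1$ is at least $m\nu e^{-2\pi m\nu k}$. Therefore $V$ has full column rank, and

$$\|V^\dagger\|\le\nu^{1-m}e^{2\pi m(m-1)\nu k}.\tag{5.5}$$

For $m=1$, this holds with $V=1$.

Next, associate a polynomial $\boldsymbol p(t)$ having coefficients in $\mathcal U_{m-1}$ with the vector $d^{-1/2}\sum_l\boldsymbol p(t_l)\otimes\boldsymbol e_l\in\mathcal U_m$. Constants represent $\mathcal M_0$, and multiplication by $t$ represents $J$. Each $J\boldsymbol v_r$ is thus represented by $t$ times the sum of a constant and a combination of the earlier representatives.

Collect these $2T$ polynomials as the columns of $\Phi(t)$. Then $\Phi=tC+t\Phi L$, with $C$ constant and $L$ strictly upper triangular, and so $\Phi(t)=tC(I-tL)^{-1}$. The best approximations from $\mathcal M_{2T}$ to the $N$ vectors $\boldsymbol u_m(\boldsymbol\alpha)$ are represented by the columns of $C_0+\Phi(t)Y$, for constant matrices $C_0$ and $Y$. Let $\xi'$ be the largest of the $N$ approximation errors, and define

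$$\Psi(t)=(\nu+\mathrm it)I_N-(\nu-\mathrm it)V^\dagger\big(C_0+\Phi(t)Y\big),\qquad\varphi(t)=\det\Psi(t).$$

The coefficient of $\boldsymbol e_l$ in $\boldsymbol u_m(\boldsymbol\alpha)$ is $d^{-1/2}\frac{\nu+\mathrm it_l}{\nu-\mathrm it_l}\boldsymbol u_{m-1}(\boldsymbol\alpha)$. Hence every column of $\Psi(t_l)$ has norm at most $\sqrt{2d}\,\|V^\dagger\|\xi'$. Hadamard's inequality and direct substitution give

$$\max_l|\varphi(t_l)|\le\big(\sqrt{2d}\,\|V^\dagger\|\xi'\big)^N,\qquad\varphi(-\mathrm i\nu)=(2\nu)^N.\tag{5.6}$$

Because $\det(I-tL)=1$, the Schur complement formula gives

$$\varphi(t)=\det\begin{bmatrix}I-tL&tY\\(\nu-\mathrm it)V^\dagger C&(\nu+\mathrm it)I_N-(\nu-\mathrm it)V^\dagger C_0\end{bmatrix}.$$

All entries are affine in $t$, so $\deg\varphi\le2T+N\le3kN<d$.

By discrete orthogonality at the nodes $t_l$, every Chebyshev coefficient of $\varphi$ has modulus at most $2\max_l|\varphi(t_l)|$. Also $|\mathscr T_j(-\mathrm i\nu)|\le(\nu+\sqrt{1+\nu^2})^j\le e^{\nu j}$. Therefore (5.6) implies

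$$(2\nu)^N\le2d\,e^{3\nu kN}\big(\sqrt{2d}\,\|V^\dagger\|\xi'\big)^N.$$

Take $N$th roots and use (5.5). Since $2d=8k^m$ and $3+2\pi m(m-1)\le7m^2$, we obtain $\xi'\ge\xi$. ∎

### 5.3. Proof of Theorem 5.1.

Write $[\boldsymbol z]_m$ for the component of $\boldsymbol z\in\mathcal U$ in $\mathcal U_m$. We first show that one product with $A$ costs at most two steps of a chain.

Suppose that $[\boldsymbol z_i]_m\in\mathcal M_r$ for all $i$. By (5.1),

$$[R\boldsymbol x]_m=\nu(\boldsymbol v-\boldsymbol v')-\mathrm iJ(\boldsymbol v+\boldsymbol v')\quad\text{with }\boldsymbol v\in\mathcal M_r,\ \boldsymbol v'\in\mathcal M_0,$$

and $[F_i^*R\boldsymbol x]_m=(\nu I+\mathrm iJ)[R\boldsymbol x]_m$. Extend the chain by $J(\boldsymbol v+\boldsymbol v')$ and then by $J[R\boldsymbol x]_m$. By (5.4), the $\mathcal U_m$-component of every nonaxial block of $A\boldsymbol x$ lies in $\mathcal M_{r+2}$.

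We now apply the resisting oracle of Nemirovsky and Yudin [14] separately in each cone. Take $n_i-1=\dim_{\mathbb R}\mathcal U$, and consider an algorithm that uses at most $T$ products. By padding, we may assume that it uses exactly $T$. We construct real linear isometries $O_i:\mathbb R^{n_i-1}\to\mathcal U$ while answering its queries, and we maintain the following property. After $t$ queries, $O_i$ is defined on a subspace of dimension at most $2t$, and every vector $\boldsymbol z$ in its range has $[\boldsymbol z]_m\in\mathcal M_{2t}$.

Suppose that $t<T$ and that the next query has blocks $(\alpha_i,\boldsymbol q_i)$. We answer in three steps.

1. If $\boldsymbol q_i$ is outside the domain of $O_i$, normalize its component orthogonal to that domain. Map this vector to a unit vector in the summand $\mathbb C^T$ that is orthogonal to the current range. Such a vector exists because $2t<2T$, and its $\mathcal U_m$-component is zero.
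2. Let $\boldsymbol x$ have blocks $(\alpha_i,O_i\boldsymbol q_i)$, and extend the chain by two steps as above. Extend $O_i$ by at most one more dimension, so that its range contains the $\boldsymbol z_i$-block of $A\boldsymbol x$.
3. Return $A\boldsymbol x/(21m)$, with each nonaxial block pulled back by $O_i^{-1}$.

These steps preserve the property. After the last query, complete the $O_i$ arbitrarily. Together with the identity on the axial coordinates, they form an isometry $O$ that preserves the cone constraints.

Let $\Pi$ be the orthogonal projector onto $\{\boldsymbol x:[\boldsymbol z_i]_m\in\mathcal M_{2T}\text{ for all }i\}$, and put

$$A'=A-\gamma(I-\Pi).$$

Every transformed query lies in the range of $\Pi$. Hence the matrices $O^{-1}AO/(21m)$ and $O^{-1}A'O/(21m)$ give the same answers, and the algorithm returns the same estimate for both. By Lemma 5.1, both belong to $\mathcal C(756m^3/\nu^2)$.

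The first matrix has minimum zero. For the second, take $\boldsymbol\alpha$ from Lemma 5.2. Then

$$q_A(\boldsymbol x(\boldsymbol\alpha))=0,\qquad\|\boldsymbol x(\boldsymbol\alpha)\|^2=2\|\boldsymbol\alpha\|^2,\qquad\|(I-\Pi)\boldsymbol x(\boldsymbol\alpha)\|^2\ge\xi^2\|\boldsymbol\alpha\|^2.$$

Its minimum is therefore at most $-\gamma\xi^2/(42m)$. On one of the two matrices, the algorithm errs by at least $\gamma\xi^2/(84m)$.

It remains to choose the parameters. If $\nu k\ge\ln(1/\nu)$, then $2\le1/\nu\le e^{\nu k}$ and $k\le e^{2\nu k}$. The definitions of $\gamma$ and $\xi$ then give a constant $C'\ge1$, depending only on $m$, such that

$$\gamma\xi^2/(84m)>e^{-C'\nu k}.\tag{5.7}$$

Set $C_m=\max\{C',3024m^3\}$, and choose

$$\nu=\sqrt{756m^3/\kappa}\le\tfrac12,\qquad k=\left\lfloor\frac{\ln(1/\varepsilon)}{C'\nu}\right\rfloor.$$

The hypothesis on $\varepsilon$ gives $\ln(1/\varepsilon)/C'\ge\ln\kappa\ge2\ln(1/\nu)>1$. Thus $k\ge\ln(1/\varepsilon)/(2C'\nu)$, and in particular $\nu k\ge\ln(1/\nu)$. So (5.7) applies, and the error exceeds $e^{-C'\nu k}\ge\varepsilon$. A correct algorithm must therefore use more than

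$$T=k^m\ge\left(\frac{\sqrt\kappa\,\ln(1/\varepsilon)}{2C'\sqrt{756m^3}}\right)^m$$

products. ∎

*Remark* 5.1. For $m\ge2$, the matrix (5.3) has a continuum of nondegenerate minimizers. The second bound in (1.2), on the distance to a prescribed minimizer, therefore cannot extend to multiple cones under nondegeneracy alone. This is why Theorem 4.1 concerns the objective value.

## 6. Concluding remarks.

We have extended the Lanczos method of [19] and its objective error bound from one Lorentz cone to any number of cones. In the nondegenerate case, the error decays geometrically in the number of steps, even when the Hessian is indefinite. Measured in products, the deterministic worst-case cost at high accuracy is the $m$th power of the cost for one cone, as stated in (1.3). For $m\ge2$ and $\kappa\ge C_m$, no deterministic method can therefore converge geometrically in the number of products uniformly over $\mathcal C(\kappa)$ and all dimensions.

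The lower bound does not cover randomized algorithms or accuracies $\varepsilon>\kappa^{-C_m}$, and we have not optimized its constants. No numerical experiments are reported. A stable implementation of (3.1) and a practical solver for the projected problem are left for future work.
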